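# Optimal Distribution Estimation under Utility-Optimized Local Differential Privacy with Multiple Data per User

Claude

*Autonomous unpublished manuscript*

## Abstract

ULDP (Utility-optimized Local Differential Privacy) protects only sensitive values, and thereby allows far more accurate distribution estimation than LDP. Its theory, however, covers one datum per user, and splitting the privacy budget over several data gains nothing.

We determine, up to universal constants, how many users are needed when each holds $m$ data, at most a fraction $\beta$ of the distribution is sensitive, and one budget $\epsilon\le 1$ must protect all sensitive data of a user. For estimating $k$ non-sensitive values, a user is worth $\epsilon M$ raw samples, where $M$ passes through four phases. It grows like $m$, stalls at $1/\beta$, grows like $\sqrt{m/k}/\beta$, and finally grows like $m/k$. A new non-interactive mechanism, the *utility-optimized geometric mechanism*, attains the first three phases. The fourth needs interaction, which saves a factor of up to $1/\epsilon$. The matching lower bounds hold for fully interactive protocols and under a weaker privacy notion.

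## 1. Introduction

In LDP (Local Differential Privacy) [6], users randomize their data before sending them, so the data collector need not be trusted. The price is high: estimating a distribution on $k$ values with $l_1$ loss $\alpha$ takes about $k^2/(\epsilon^2\alpha^2)$ users, compared with $k/\alpha^2$ without privacy.

Murakami and Kawamoto [14] observed that often only a few values are sensitive, such as the regions of a map that contain a hospital. Building on Mangat's randomized response [13], they introduced ULDP, which may reveal non-sensitive values as long as the sensitive ones keep the guarantee of LDP. With $s$ sensitive and $k$ non-sensitive values, the number of users falls to
$$\Theta\Big(\frac{k}{\epsilon\alpha^2}+\frac{s^2}{\epsilon^2\alpha^2}\Big).\tag{1}$$
The tightness of (1) is due to Acharya et al. [1].

However, a user typically holds many check-ins or page visits. If she splits her budget over $m$ data, the first term of (1) does not improve and the second grows by a factor $m$. For this reason, [14, Section 7] concluded that the number of data per user must stay small. This leaves open how much can be learned from a user with many data, only a few of which are sensitive.

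**Related work.** For $m=1$, Yoon et al. [16] refined (1) to the exact asymptotic constant for the squared error. For $m>1$, optimal rates are known when *all* values are sensitive [3, 12]. In particular, Acharya, Liu and Sun [3] showed that user-level LDP needs $\Theta(k^2/(m\epsilon^2\alpha^2))$ users for small $\alpha$. In the centralized model, Doudalis et al. [5] defined one-sided DP and achieved it by subsampling and by one-sided Laplace noise. To our knowledge, the optimal rate for users with both sensitive and non-sensitive data was not known.

We borrow several ideas:

- One-sided noise comes from [5]. That a jump in a density speeds up estimation is classical [11].
- Localizing a count, refining it by threshold bits, and using Hadamard sets follow [2, 3].
- Lower bounds through Fisher information and through the product form of transcripts follow [4, 7].
- Our volume argument is a one-sided relative of the one in [10].

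**Our contributions.** Suppose that the sensitive values have total probability at most $\beta$.

- We determine the optimal number of users for $\epsilon\le1$ (Theorems 1 and 2). The first term of (1) becomes
$$\frac1\epsilon\Big(1+\frac{k}{\alpha^2M}+k\ln\Big(1+\frac\beta\alpha\Big)\Big),\qquad M=\min\Big\{m,\ \frac{\max\{1,\sqrt{m/k}\}}{\beta}+\frac mk\Big\},$$
and we also determine the second term. On this scale, budget splitting has $M=1$ and user-level LDP has $M=\epsilon m/k$. At $m=k\ge1/\beta$, for example, we improve on both by a factor of at least $1/\beta$.
- We propose the *utility-optimized geometric mechanism* together with a non-linear estimator. It is non-interactive, and it is optimal for the non-sensitive values whenever $m\le k/\beta^2$.
- We prove a sharp bound on the Fisher information of one-sided private mechanisms, whose likelihood ratios are unbounded. It shows that no amount of interaction improves our rates.
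- We prove that interaction is necessary for large $m$ (Theorem 4). Without it, ULDP loses its entire advantage over LDP once $m\ge k/(\beta\epsilon)^2$.

For one sensitive value, we also settle the low privacy regime up to logarithmic factors (Theorem 3). All proofs are in the appendices.

**Cautions and limitations.** Our privacy guarantees hold for every input, whether or not the bound $\beta$ is correct. Our utility guarantees assume i.i.d. data and a known $\beta$. As in [5, 14], revealed non-sensitive data can carry information about sensitive data that are correlated with them. We do not optimize constants and report no experiments.

## 2. Preliminaries

### 2.1 Notations

Let $\mathcal X=\mathcal X_S\cup\mathcal X_N$ consist of $s\ge1$ sensitive and $k\ge2$ non-sensitive values. The $i$-th of $n$ users holds $X^{(i)}\in\mathcal X^m$. All $nm$ entries are drawn independently from a distribution $p$ in
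$$\mathcal C_\beta=\{p:\ p(\mathcal X_S)\le\beta\},\qquad 0<\beta\le1 .$$
For $x\in\mathcal X^m$, let $h_a(x)$ be the number of entries equal to $a$, let $h(x)=(h_a(x))_{a\in\mathcal X_N}$, and let $B(x)$ be the number of sensitive entries. Vectors are compared coordinatewise. We put
$$\lambda=\frac mk,\qquad w=\max\{1,\sqrt\lambda\},\qquad M_0=\min\Big\{m,\frac w\beta\Big\},\qquad M=\min\Big\{m,\frac w\beta+\lambda\Big\}.$$
The letters $c,C$ denote positive universal constants. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide only such constants.

### 2.2 Privacy Measures

A mechanism $Q$ maps an input $x$ to an output $y$ in a countable set with probability $Q(y|x)$. It provides $\epsilon$-LDP if $Q(y|x)\le e^\epsilon Q(y|x')$ for all $x,x',y$.

For a single datum, ULDP [14] allows two kinds of outputs. A *protected* output satisfies the LDP inequality for all $x,x'$. An *invertible* output can arise from only one input, which must be non-sensitive.

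### 2.3 Protocols and Utility Measures

In a *protocol*, the collector and the users exchange public messages for finitely many rounds. A user's message depends on her data, her private coins and the earlier messages, and she may speak many times. The transcript $\tau$ lies in a countable set, and its probability has the product form
$$\Pr(\tau\mid x^{(1)},\dots,x^{(n)})=q_0(\tau)\prod_i q_i(\tau|x^{(i)}).\tag{2}$$
A protocol provides a privacy notion if the mechanism $x^{(i)}\mapsto\tau$ does, for every $i$ and all fixed data of the other users.

A protocol is *sequential* if each user speaks at most once. It is *non-interactive* if, moreover, her mechanism depends only on $i$ and a public random seed.

A protocol is *$\alpha$-accurate* if its estimate $\hat p(\tau)$ satisfies $\Pr(\|\hat p-p\|_1\le\alpha)\ge0.99$ for every $p\in\mathcal C_\beta$.

## 3. ULDP with Multiple Data per User

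### 3.1 Definition

We give a strong and a weak definition. Our mechanisms satisfy the strong one, and our lower bounds need only the weak one.

**Definition 1 ($\epsilon$-ULDP).** A mechanism $Q$ on $\mathcal X^m$ provides $\epsilon$-ULDP if every output $y$ has a *revealed multiset* $\rho(y)\in\mathbb Z_{\ge0}^{\mathcal X_N}$ such that:

1. $Q(y|x)=0$ unless $h(x)\ge\rho(y)$.
2. $Q(y|x)\le e^\epsilon Q(y|x')$ whenever $h(x)\ge\rho(y)$ and $h(x')\ge\rho(y)$.

Thus an output discloses some non-sensitive data, and provides LDP among all inputs that contain those data.

Write $x\preceq x'$ if $x'$ agrees with $x$ at every position where $x$ is non-sensitive. This relation is reflexive and transitive. The next definition is the user-level form of OSLDP (One-sided LDP) [5, 14].

**Definition 2 ($\epsilon$-OSLDP).** $Q$ provides $\epsilon$-OSLDP if $Q(y|x)\le e^\epsilon Q(y|x')$ for all $y$ and all $x\preceq x'$.

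Under OSLDP, a user can claim that all her sensitive entries had any other values, sensitive or not. No output favors the truth over this claim by more than a factor $e^\epsilon$.

**Example.** For $m=1$, Definition 1 is the definition of [14]: protected outputs have $\rho(y)=0$, and invertible outputs reveal one value. Applying an $(\epsilon/m)$-ULDP mechanism to each of $m$ data provides $\epsilon$-OSLDP.

### 3.2 Basic Properties

**Relationships and composition.**

**Proposition 1.** *$\epsilon$-LDP implies $\epsilon$-ULDP, which implies $\epsilon$-OSLDP. Running an $\epsilon_1$-ULDP and an $\epsilon_2$-ULDP mechanism with independent coins provides $(\epsilon_1+\epsilon_2)$-ULDP.*

**Lower bounds.** Define
$$N_1=\frac1\epsilon\Big(1+\frac{k}{\alpha^2M}+k\ln\Big(1+\frac\beta\alpha\Big)\Big).$$
If $s\ge2$ and $\alpha<2\beta$, define
$$N_2=\frac{s}{\epsilon^2}\Big(\frac{s(1+\beta m)}{\alpha^2m^2}+\ln\Big(1+\frac\beta\alpha\Big)\Big).$$
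Otherwise the sensitive values need no separate estimate, and we set $N_2=0$.

**Theorem 1 (Lower bound).** *Let $0<\epsilon\le1$ and $0<\alpha\le c$. Every $\alpha$-accurate $\epsilon$-OSLDP protocol has $n\gtrsim N_1$. If $\alpha\le c\beta$, it also has $n\gtrsim N_2$.*

The main term arises as follows. Since sensitive entries are replaceable, we may move the mass $\beta$ onto any group of non-sensitive values. This mass suffices to raise the probabilities of a fraction $\beta w$ of the values by a factor $1+1/(2w)$. We show that a user can then convey Fisher information only $O(\epsilon w^2)$ about such a group. About $1+1/(\beta w)$ groups cover $\mathcal X_N$, which gives a total of $O(\epsilon(\lambda+w/\beta))$.

## 4. Utility-Optimized Mechanisms

### 4.1 Utility-Optimized Geometric Mechanism

Let $b\ge2$, $\eta=1/b$ and $\gamma=1-\eta$. A *geometric* variable $G$ has $\Pr(G=g)=\eta\gamma^g$ for $g=0,1,\dots$, and mean $b-1$.

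**Definition 3 (uGEO).** On input $x$, the $(b,\epsilon)$-uGEO draws independent geometric variables $G=(G_a)_{a\in\mathcal X_N}$. With probability $(1-e^{-\epsilon})\gamma^{B(x)}$ it outputs $h(x)-G$. Otherwise it outputs $\bot$.

**Proposition 2.** *The $(b,\epsilon)$-uGEO provides $\epsilon$-ULDP for every $b\ge2$.*

The factor $\gamma^{B(x)}$ exactly cancels the dependence of the noise probability on $x$. Privacy therefore puts no constraint on the noise scale. We take $b=2\max\{1,\beta m\}$, which keeps the release probability of order $\epsilon$. Calibrating the noise to the sensitivity instead would require the scale $m/\epsilon$.

The collector should not simply average the reports. When a count has mean $\mu\ge1$, most of the information lies in the few reports whose noise is below $\sqrt\mu$. Our estimator extracts it from the average of $e^{\omega y_a}$ for a suitable $\omega>0$.

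### 4.2 Threshold Queries

For $A\subseteq\mathcal X$, let $H$ be the number of a user's entries in $A$. A *query* at a threshold $t$ uses fresh users and returns an unbiased estimate of $\Pr(H>t)$ with variance at most $1$.

If $A$ is a single non-sensitive value, we use Mangat's response [13]: a user with $H>t$ says "yes" with probability $1-e^{-\epsilon}$, and in all other cases she says $\bot$. If $A\subseteq\mathcal X_S$, we use Warner's response [15].

**Proposition 3.** *For $\epsilon\le1$, a query can be made under $\epsilon$-ULDP with $O(1/\epsilon)$ users in the first case and $O(1/\epsilon^2)$ users in the second.*

### 4.3 Utility Analysis

**uGEO alone.**

**Proposition 4.** *Let $\epsilon,\alpha\in(0,1]$ and $b=2\max\{1,\beta m\}$. From the uGEO reports of*
$$O\Big(\frac1\epsilon\Big(1+\frac{k}{\alpha^2M_0}+\frac{k\beta}{\alpha}\Big)\Big)$$
*users, the collector can estimate every $p\in\mathcal C_\beta$ on $\mathcal X_N$ with $l_1$ loss at most $\alpha$, with probability $0.99$.*

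**The high privacy regime.** The bound above is $O(N_1)$ when $m\le k/\beta^2$. For larger $m$, we use the uGEO for a rough estimate and refine it by queries.

**Theorem 2 (Upper bound).** *For all $\epsilon,\alpha\in(0,1]$, there is an $\alpha$-accurate sequential $\epsilon$-ULDP protocol with $O(N_1+N_2)$ users.*

For $\alpha\le c$, the optimal number of users is therefore $\Theta(N_1+N_2)$ under both definitions. The only exception is the constant-factor window $c\beta<\alpha<2\beta$, in which $N_2$ switches on. The case $m=1$ recovers (1), and the first term of $N_2$ at $\beta=1$ recovers the rate of [3].

**The low privacy regime.**

**Theorem 3.** *Let $s=1$, $1\le\epsilon\le k$ and $\alpha\le c$, and put*
$$N_3=1+\frac{k}{\alpha^2m}+\frac{k}{\epsilon\alpha^2M}+\frac k\epsilon\ln\Big(1+\frac\beta\alpha\Big).$$
*Every $\alpha$-accurate $\epsilon$-OSLDP protocol has $n\gtrsim N_3/\ln k$. Some $\alpha$-accurate $\epsilon$-ULDP protocol has $n\lesssim N_3\ln(2N_3)$.*

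For $m=1$, a main finding of [14] is that ULDP can match the non-private utility. Theorem 3 shows, for small $\alpha$ and up to logarithmic factors, that with $m$ data this happens exactly when $\epsilon\gtrsim\min\{\beta m,\ \beta\sqrt{km},\ k\}$.

**Summary.** For $\epsilon\le1$, small $\alpha$ and $k\ge1/\beta$, the table gives the number of raw samples that one user is worth for estimating the non-sensitive values.

| Data per user | Optimal | Attained by | Budget splitting | User-level LDP |
|---|---|---|---|---|
| $m\le1/\beta$ | $\epsilon m$ | uGEO | $\epsilon$ | $\epsilon^2m/k$ |
| $1/\beta\le m\le k$ | $\epsilon/\beta$ | uGEO | $\epsilon$ | $\epsilon^2m/k$ |
| $k\le m\le k/\beta^2$ | $\epsilon\sqrt{m/k}/\beta$ | uGEO | $\epsilon$ | $\epsilon^2m/k$ |
| $m\ge k/\beta^2$ | $\epsilon m/k$ | uGEO and queries | $\epsilon$ | $\epsilon^2m/k$ |

## 5. Non-Interactive Protocols

For $m=1$, and under user-level LDP, the optimal rates for small $\alpha$ are attained without interaction [1, 3]. Here this is no longer true.

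**Theorem 4.** *Let $\epsilon\le1$ and $\alpha\le c$. Every $\alpha$-accurate non-interactive $\epsilon$-OSLDP protocol has*
$$n\gtrsim\frac{k}{\epsilon\alpha^2\,(M_0+\epsilon m/k)} .$$
*If $s=1$ and $\alpha\le c/(w\sqrt{\ln 2m})$, this bound is attained by the uGEO or by the user-level LDP protocol of [3].*

In the latter setting, once $m\ge k/(\beta\epsilon)^2$, non-interactive ULDP is no better than LDP, while interactive ULDP is better by a factor $1/\epsilon$.

## 6. Discussions

**On ULDP and OSLDP.** For one datum, [14] showed that every OSLDP mechanism is a post-processing of a ULDP mechanism. Theorems 1 and 2 give a minimax counterpart for every $m$: the weaker notion saves at most a constant factor.

**On what limits utility.** For one datum, the order of the optimal error depends on the *number* of sensitive values and not on their probability, provided $\alpha\le c\beta$. With multiple data, their *probability* becomes decisive. A single sensitive value of probability $\beta$ limits a user to $O(\epsilon/\beta)$ raw samples, even if she holds $k$ data.

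**On open cases.** We leave open the logarithmic factors in Theorem 3, the case $\epsilon>1$ with $s\ge2$, and correlated data.

## 7. Conclusion

We determined the cost of distribution estimation under ULDP with any number of data per user. Additional data help, in four distinct phases. The uGEO is optimal for the non-sensitive values in the first three, and for small $\epsilon$ the fourth can be reached only with interaction.

## References

[1] J. Acharya, K. Bonawitz, P. Kairouz, D. Ramage, Z. Sun. Context-aware local differential privacy. ICML, 2020. arXiv:1911.00038.

[2] J. Acharya, C. Canonne, Y. Liu, Z. Sun, H. Tyagi. Distributed estimation with multiple samples per user: Sharp rates and phase transition. NeurIPS, 2021.

[3] J. Acharya, Y. Liu, Z. Sun. Discrete distribution estimation under user-level local differential privacy. AISTATS, 2023. arXiv:2211.03757.

[4] L. P. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. IEEE J. Sel. Areas Inf. Theory, 2020.

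[5] S. Doudalis, I. Kotsogiannis, S. Haney, A. Machanavajjhala, S. Mehrotra. One-sided differential privacy. arXiv:1712.05888.

[6] J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. FOCS, 2013.

[7] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.

[8] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. SIAM J. Comput., 1994.

[9] R. Gill, B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. Bernoulli, 1995.

[10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

[11] I. Ibragimov, R. Has'minskii. *Statistical Estimation: Asymptotic Theory.* Springer, 1981.

[12] A. Kent, T. Berrett, Y. Yu. Rate optimality and phase transition for user-level local differential privacy. arXiv:2405.11923.

[13] N. S. Mangat. An improved randomized response strategy. J. R. Stat. Soc. B, 1994.

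[14] T. Murakami, Y. Kawamoto. Utility-optimized local differential privacy mechanisms for distribution estimation. USENIX Security, 2019. arXiv:1807.11317.

[15] S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. JASA, 1965.

[16] S.-M. Yoon, H.-Y. Park, S.-H. Nam, S.-H. Lee. Fundamental limit of discrete distribution estimation under utility-optimized local differential privacy. arXiv:2509.24173.

## Appendix A. Privacy Properties

**Proof of Proposition 1.** For an LDP mechanism, take $\rho\equiv0$. Next, let $Q$ provide ULDP. If $x\preceq x'$ and $Q(y|x)>0$, then $h(x')\ge h(x)\ge\rho(y)$, so the second condition of Definition 1 applies. For the composition, take the coordinatewise maximum of the two revealed multisets. ∎

**Proof of Proposition 2.** Since $B(x)+\sum_{a\in\mathcal X_N}h_a(x)=m$, every $y\in\mathbb Z^{\mathcal X_N}$ has
$$Q(y|x)=(1-e^{-\epsilon})\,\eta^k\,\gamma^{\,m-\sum_ay_a}\cdot\mathbf 1[y\le h(x)].$$
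So we can take $\rho(y)=\max\{y,0\}$. Since $e^{-\epsilon}\le Q(\bot|x)\le1$, we can take $\rho(\bot)=0$. ∎

**Proof of Proposition 3.** In Mangat's response, "yes" reveals $\max\{0,\lfloor t\rfloor+1\}$ copies of the value, and $\bot$ has probability in $[e^{-\epsilon},1]$. One answer gives an unbiased estimate with variance at most $1/(1-e^{-\epsilon})$. Warner's response provides $\epsilon$-LDP and gives variance $O(1/\epsilon^2)$. Averaging proves the claim. ∎

By (2), a sequential protocol provides $\epsilon$-ULDP if every mechanism it uses does.

## Appendix B. Utility of the Mechanisms

It suffices to construct protocols whose *expected* loss is $O(\alpha)$ and whose *expected* number of users has the claimed order. Indeed, we can run such a protocol with $\alpha/C$ in place of $\alpha$, which changes the claimed bounds by a constant factor, and abort it after a large constant multiple of that many users. By Markov's inequality, the failure probability can be made smaller than $0.005$.

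### B.1 The uGEO

**Lemma 1.** *Let $Y=H-G$, where $H\sim\mathrm{Bin}(m,\mu/m)$ and $G$ is an independent geometric variable with $b\ge2$. For $\alpha\in(0,1]$, from*
$$O\Big(1+\frac1{\alpha^2\lambda}+\frac{b}{\alpha^2\lambda w}+\frac{b}{\alpha\lambda}\Big)$$
*independent copies of $Y$ we can compute $\hat\mu\in[0,m]$ with $\mathbb E|\hat\mu-\mu|\lesssim\alpha\sqrt{\lambda(\mu+\lambda)}$ for every $\mu\in[0,m]$.*

**Proof. Case $\lambda\le1$.** Let $f=(Y+b-1)\mathbf 1[Y\ge1]$. Given $H$, the variable $Y+b-1$ has mean $H$. By memorylessness, its mean given $H$ and the event $G\ge H$ is $0$. Hence $\mathbb E[f|H]=H$.

Since $0\le f\le H+b$, we get $\mathrm{Var}(f|H)\le bH$, and so $\mathrm{Var}f\le(b+1)\mu$. The average of $\lceil b/(\alpha^2\lambda)\rceil$ copies, clipped to $[0,m]$, has the required error.

**Case $\lambda>1$.** For $0<\omega\le2$ we have
$$\mathbb Ee^{-\omega G}=\frac1{1+(b-1)(1-e^{-\omega})}\asymp\frac1{1+\omega b},\qquad \omega\mu\le\ln\mathbb Ee^{\omega H}\le\omega\mu+2\omega^2\mu.\tag{3}$$

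*Step 1: choosing $\omega$.* Let $\tilde\mu$ be the maximum of $0$ and $\lceil40b/\lambda\rceil=O(b)$ copies of $Y$. By (3) with $\omega=1$, we have $\mathbb Ee^{\tilde\mu}\lesssim e^{3\mu}$. Hence $\mathbb E(\tilde\mu+\lambda)\lesssim\mu+\lambda$.

For every real $u$ we have $\Pr(G>u)\le\gamma^u$, and $-\ln\gamma\le3\eta/2$. Therefore
$$\Pr(Y<\mu/2)\le\mathbb E\gamma^{H-\mu/2}\le e^{-\eta\mu}e^{3\eta\mu/4},$$
which gives $\Pr(\tilde\mu<\mu/2)\le e^{-10\mu/\lambda}$. Put
$$\omega=\frac1{\sqrt{\tilde\mu+\lambda}+\alpha\lambda}\le1 .$$
Then $\omega^2\mu\le2$ if $\tilde\mu\ge\mu/2$, and $\omega^2\mu\le\mu/\lambda$ always. Thus
$$\mathbb Ee^{10\omega^2\mu}\le e^{20}+1.\tag{4}$$

*Step 2: the estimator.* Condition on $\tilde\mu$. Take
$$N=\Big\lceil2+\frac1{\alpha^2\lambda}+\frac b{\alpha^2\lambda^{3/2}}+\frac b{\alpha\lambda}\Big\rceil$$
fresh copies. Let $Z=\frac1N\sum_ie^{\omega Y_i}$ and $R=Z/\mathbb EZ$. The function
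$$\psi(u)=m\ln\big(1+(e^\omega-1)u/m\big)+\ln\mathbb Ee^{-\omega G}$$
satisfies $\psi(\mu)=\ln\mathbb EZ$, and $\psi'\ge1-e^{-\omega}\ge\omega/2$ on $[0,m]$. Let $\hat\mu$ minimize $|\psi(u)-\ln Z|$ over $[0,m]$. Then $|\hat\mu-\mu|\le2|\ln R|/\omega$. By (3),
$$\mathrm{Var}R\lesssim Ve^{8\omega^2\mu},\qquad V=\frac{1+\omega b}N .$$

*Step 3: the lower tail of $R$.* Let $\ell=\lceil1+\omega b\rceil$. Since $\omega\le1/(\alpha\lambda)$, we have $\ell\le N$. Form $\lfloor N/\ell\rfloor\ge N/(2\ell)$ blocks of $\ell$ copies, and keep from each block the first copy with the smallest $G$.

The $H$-part of a kept copy is still $\mathrm{Bin}(m,\mu/m)$. Its $G$-part is at least $u\ge0$ with probability at most $\gamma^{\ell u}\le e^{-\omega u}$. Let $\bar H$ and $\bar G$ be the averages of these parts. Jensen's inequality gives $\ln Z\ge-\ln(2\ell)+\omega(\bar H-\bar G)$. With (3), this yields
$$-\ln R\le C+2\omega^2\mu+\omega|\bar H-\mu|+\omega\bar G .$$
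The right-hand side has second moment $O((1+\omega^2\mu)^2)$.

On $\{R\ge1/2\}$ we have $|\ln R|\le2|R-1|$. The complement has probability at most $4\,\mathrm{Var}R$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[|\ln R|\ \big|\ \tilde\mu\big]\lesssim(1+\omega^2\mu)\sqrt{\mathrm{Var}R}\lesssim\sqrt V\,e^{5\omega^2\mu}.$$

*Step 4: conclusion.* We have $1/N\le\min\{1,\alpha^2\lambda\}$ and $b/N\le\min\{\alpha^2\lambda^{3/2},\alpha\lambda\}$. Hence
$$\frac V{\omega^2}=\frac1{N\omega^2}+\frac b{N\omega}\le6\alpha^2\lambda(\tilde\mu+\lambda).$$
So $\mathbb E|\hat\mu-\mu|\lesssim\alpha\sqrt\lambda\ \mathbb E\big[\sqrt{\tilde\mu+\lambda}\,e^{5\omega^2\mu}\big]$. The Cauchy–Schwarz inequality and (4) finish the proof. ∎

**Proof of Proposition 4.** Let $z=1-\eta\,p(\mathcal X_S)\ge1-\frac1{2m}$. A report differs from $\bot$ with probability $(1-e^{-\epsilon})z^m\ge\epsilon/4$. Given this event, the user's entries are i.i.d. from the distribution $p'$ that equals $p/z$ on $\mathcal X_N$ and $\gamma p/z$ on $\mathcal X_S$.

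Apply Lemma 1 to each coordinate of the reports that differ from $\bot$, with $\mu'_a=mp'(a)$. For our choice of $b$, the number of reports needed is $O(1+k/(\alpha^2M_0)+k\beta/\alpha)$. The Cauchy–Schwarz inequality gives $\sum_a\sqrt{\lambda(\mu'_a+\lambda)}\le\sqrt2\,m$. So we estimate $p'$ on $\mathcal X_N$ with expected loss $O(\alpha)$.

Finally, $z=\gamma/(1-\eta u)$ with $u=p'(\mathcal X_N)$. On $[0,1]$, this function of $u$ is $1$-Lipschitz and at most $1$. Plugging in the clipped estimate of $u$ and using $p=zp'$ therefore at most doubles the loss. ∎

### B.2 Estimation by Queries

Fix a set $A$ and a number $\Lambda\ge1$. Put $\mu=mp(A)$ and $\xi=\sqrt{\mu+\Lambda}$. Then
$$\mathbb E\big(\sqrt{H+\Lambda}-\xi\big)^2\le\frac{\mathrm{Var}H}{\xi^2}\le1 .$$
So the threshold event $\{\sqrt{H+\Lambda}>u\}$ has probability at least $3/4$ if $\xi\ge u+2$, and at most $1/4$ if $\xi\le u-2$.

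By taking a median of averages, $O(\ln(2/q))$ queries therefore answer "is $\xi>u$?" with error probability at most $q$, whenever $|\xi-u|\ge2$. We call this a *comparison with $u$ at level $q$*.

**Lemma 2.** *Let $I$ be a closed interval of length $W$, and let $0<\delta\le W$. With $O(\ln(2W/\delta)+\delta^{-2})$ queries we can compute $\hat\xi\in I$ such that $\mathbb E(\hat\xi-\xi)^2\lesssim\delta^2$ whenever $\xi\in I$.*

**Proof.** *Localization.* We use the noisy binary search of [8]. If every comparison is correct with conditional probability at least $0.99$, it finds the cell containing $\xi$ among $L$ consecutive cells with probability $1-q$, using $O(\ln(2L/q))$ comparisons.

(It walks on the search tree, with an infinite path attached below each leaf. A step checks both endpoints of the current node. It moves up if a check fails, and otherwise moves down, as directed by a third comparison. With conditional probability at least $0.97$ a step advances toward, or down, the correct path. Azuma's inequality gives the claim.)

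Let $r=5\max\{1,\delta\}$, and consider the three grids $r(3\mathbb Z+j)$ for $j=0,1,2$. At least two of them have no point within distance $2$ of $\xi$. For each grid, search the $O(W/\delta)$ cells that meet $I$, with $q=\delta^2/(2W^2)$. Let $\xi_1$ be the median of the midpoints of the three cells found.

Except with probability $\delta^2/W^2$, we have $|\xi_1-\xi|\le3r/2$. We always project our final answer onto $I$, so the exceptional event contributes at most $\delta^2$. If $\delta\ge1$, we output $\xi_1$.

*Refinement.* Let $\delta<1$ and assume $|\xi_1-\xi|\le8$. Put $\bar\xi=\xi_1+8$, so that $\xi\le\bar\xi\le17\xi$. The interval
$$J=\{u\in[0,m]:\ |\sqrt{u+\Lambda}-\xi_1|\le8\}$$
contains $\mu$ and has length at most $32\bar\xi$. Let $\mathcal T$ be the set of integers within distance $2\bar\xi+1$ of $J$, so that $|\mathcal T|\lesssim\xi$. Define
$$F(u)=\sum_{t\in\mathcal T}\Pr\big(\mathrm{Bin}(m,u/m)>t\big).$$
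For $u\in J$, Chebyshev's inequality gives $F'(u)=\Pr(\mathrm{Bin}(m-1,u/m)\in\mathcal T)\ge3/4$.

From $\lceil\delta^{-2}\rceil$ queries at uniformly random $t\in\mathcal T$, we get an unbiased estimate of $F(\mu)$ with variance $O(\xi^2\delta^2)$. Projecting it onto $F(J)$ and inverting gives $\hat\mu$ with $\mathbb E(\hat\mu-\mu)^2\lesssim\xi^2\delta^2$. We output $\sqrt{\hat\mu+\Lambda}$, whose error is at most $|\hat\mu-\mu|/\xi$. ∎

### B.3 Proof of Theorem 2: Non-Sensitive Values

We distinguish three cases.

**(a) $\beta w\le1$.** Then $\lambda\le w/\beta$, so $M\le2M_0$. If $\alpha\ge\beta$, then $\beta/\alpha\lesssim\ln(1+\beta/\alpha)$. If $\alpha<\beta$, then $\alpha w\le1$, so $\beta/\alpha\le\beta/(\alpha^2w)\le1/(\alpha^2M_0)$. Hence Proposition 4 uses $O(N_1)$ users.

**(b) $\beta w>1$ and $\alpha\ge\beta$.** We have $1/M_0\le1/M+\beta/w$ and $\beta/(\alpha^2w)\le\beta/\alpha\lesssim\ln(1+\beta/\alpha)$. Again Proposition 4 suffices.

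**(c) $\beta w>1$ and $\alpha<\beta$.** Now $w=\sqrt\lambda$ and $M\le2\lambda$. Put
$$\Lambda=\lambda,\qquad\mu_a=mp(a),\qquad\xi_a=\sqrt{\mu_a+\lambda},\qquad R=\beta w>1,\qquad\delta=\alpha w .$$

Run the uGEO and apply Lemma 1 with $\beta$ in place of $\alpha$. This takes $O(k/\epsilon)$ users in expectation. Since $|\mu'_a-\mu_a|\le1$, it estimates every $\xi_a$ with expected absolute error $O(R)$.

Let $d_a$ be the error of the median of nine independent such estimates. Then $\Pr(d_a>tR)\lesssim t^{-5}$, so $\mathbb Ed_a^4\lesssim R^4$.

Apply Lemma 2 to the interval of radius $R^2/\delta$ around this median. If the interval misses $\xi_a$, the final error is at most $2d_a$, and
$$\mathbb E\big[d_a^2\,\mathbf 1[d_a>R^2/\delta]\big]\le\delta^2\,\mathbb Ed_a^4/R^4\lesssim\delta^2 .$$
Hence $\mathbb E(\hat\xi_a-\xi_a)^2\lesssim\delta^2$. With $\hat\mu_a=\hat\xi_a^2-\lambda$, we obtain
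$$\sum_a\mathbb E|\hat\mu_a-\mu_a|\lesssim\delta\sum_a\xi_a+k\delta^2\le\delta\sqrt{2mk}+k\delta^2\lesssim\alpha m .$$
Each value takes $O(\ln(1+\beta/\alpha)+1/(\alpha^2\lambda))$ queries. By Proposition 3, the total number of users is $O(N_1)$.

### B.4 Proof of Theorem 2: Sensitive Values

If $s=1$, we give the remaining mass to the sensitive value. If the target accuracy is at least $2\beta$, we output $0$ on $\mathcal X_S$ and estimate the rest to half that accuracy. So let $s\ge2$ and $\alpha<2\beta$.

Put $\nu=\beta m$, and let $g$ be the largest power of two not exceeding $\max\{1,s/(1+\nu)\}$. Define
$$\Lambda=1+\frac{\nu g}s,\qquad\kappa=\frac{\alpha m}{2(1+\nu)\sqrt g}.$$
Then $\kappa\sqrt g<1$ and $(1+\nu)/s\le\Lambda/g\le3(1+\nu)/s$.

Pad $\mathcal X_S$ with fewer than $g$ dummy values and divide it into blocks $D$ of size $g$. Each row of the $g\times g$ Sylvester–Hadamard matrix marks a set $A\subseteq D$ by its $+1$ entries, and the first row marks $D$ itself. There are at most $2s$ such sets. With $\mu_A=mp(A)$ and $\xi_A=\sqrt{\mu_A+\Lambda}$,
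$$\sum_A\xi_A^2\le g\sum_D\xi_D^2\le g\nu+2s\Lambda\le3s\Lambda.\tag{5}$$

**One set.** For $\ell=0,1,\dots$, let $R_\ell=2^\ell\sqrt\Lambda$ and compare $\xi_A$ with $R_\ell-2$ at level $\kappa^28^{-\ell-1}$. Stop at the first answer "no", and let $R$ be the current $R_\ell$. Then $\Pr(R<\xi_A)\le\kappa^2$.

Let $\ell^*$ be the first index with $R_{\ell^*}\ge\xi_A+4$. Then $R_{\ell^*}\le10\xi_A$, and the search passes index $\ell^*+j$ with probability at most $8^{-j}$. So $\mathbb ER^2\lesssim\xi_A^2$. The comparisons up to index $\ell$ cost $O(2^\ell\ln(2/\kappa))$ queries.

Now apply Lemma 2 with $I=[0,R]$ and $\delta=\kappa R$. If $R<\xi_A$, the error is at most $\xi_A$. Hence $e_A=\hat\xi_A-\xi_A$ satisfies $\mathbb Ee_A^2\lesssim\kappa^2\xi_A^2$. The expected number of queries is
$$O\big(\xi_A\Lambda^{-1/2}\ln(2/\kappa)+1/(\kappa^2\Lambda)\big).$$

**Number of users.** By (5), all sets together take $O(s\ln(2/\kappa)+s/(\kappa^2\Lambda))$ queries in expectation. We have $1/(\kappa^2\Lambda)\le4s(1+\nu)/(\alpha m)^2$.

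If $\Lambda\le2$, then $\ln(2/\kappa)\lesssim1/(\kappa^2\Lambda)$. If $\Lambda>2$, then $g=1$ and $\nu>1$, so $\kappa\ge\alpha/(4\beta)$ and $\ln(2/\kappa)\lesssim\ln(1+\beta/\alpha)$. In both cases Proposition 3 gives $O(N_2)$ users.

**Loss.** With $\hat\mu_A=\hat\xi_A^2-\Lambda$, we have $|\hat\mu_A-\mu_A|\le2\xi_D|e_A|+e_A^2$. The Hadamard coefficients of $(mp(a))_{a\in D}$ are the numbers $2\mu_A-\mu_D$. After inverting the transform, the $l_1$ error on $D$ is at most the $l_2$ norm of the errors of these coefficients. Its expectation is
$$O\big(\xi_D^2(\kappa\sqrt g+\kappa^2g)\big)=O(\xi_D^2\,\kappa\sqrt g).$$
By (5), the sum over the blocks is $O(\kappa\sqrt g\cdot s\Lambda/g)=O(\alpha m)$. Dividing by $m$ completes the proof of Theorem 2. ∎

## Appendix C. Lower Bounds

We may assume $\beta\le1/2$, since halving $\beta$ shrinks $\mathcal C_\beta$ and changes our bounds by constant factors. We write $Q_y=Q(y|\cdot)$.

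### C.1 Tools

**Domination.** Write $p\preceq p'$ if $p(a)\le p'(a)$ for all $a\in\mathcal X_N$. In this case there is a coupling of $X\sim p^m$ and $X'\sim p'^m$ with $X\preceq X'$: keep the non-sensitive entries, and redraw the sensitive ones from the remaining mass of $p'$. Hence an $\epsilon$-OSLDP mechanism and an $\epsilon$-OSLDP protocol satisfy, respectively,
$$\mathbb E_pQ_y\le e^\epsilon\,\mathbb E_{p'}Q_y,\qquad{\Pr}_p(\tau)\le e^{n\epsilon}\,{\Pr}_{p'}(\tau).\tag{6}$$

**Fisher information.** Consider a family of distributions with parameter $\theta\in\mathbb R^K$, and let $S(X)\in\mathbb R^K$ be the score of one user's data. The trace of the Fisher information of a mechanism is
$$\mathcal I(Q)=\sum_{y:\ \mathbb EQ_y>0}\frac{\|\mathbb E[SQ_y]\|_2^2}{\mathbb EQ_y}.$$

The score of a transcript is $\sum_i\mathbb E[S(X^{(i)})|\tau]$. By (2), the users' data are independent given $\tau$. So the expected inner product of two different summands equals $\mathbb E\langle S(X^{(i)}),S(X^{(i')})\rangle=0$. The trace of the information in $\tau$ is therefore
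$$\mathcal I_{\rm tot}=\sum_i\mathcal I(Q^{(i)}),\qquad Q^{(i)}(\tau|x)=\Pr(\tau\mid X^{(i)}=x).\tag{7}$$
Each $Q^{(i)}$ provides $\epsilon$-OSLDP, being an average of such mechanisms.

Let $\pi_r$ be the prior on $[-r,r]^K$ whose coordinates are independent with density $r^{-1}\cos^2(\pi u/2r)$. The van Trees inequality [9] states that every estimator satisfies
$$\mathbb E\|\hat\theta-\theta\|_2^2\ge\frac{K^2}{\mathbb E_{\pi_r}\mathcal I_{\rm tot}+\pi^2K/r^2}.$$
Its regularity conditions hold below, since the likelihoods are polynomials in $\theta$ and the scores are bounded.

**Lemma 3.** *Suppose that $\|\hat\theta-\theta\|_1\le Kr/50$ with probability at least $0.99$ for every $\theta\in[-r,r]^K$. Then $\mathbb E_{\pi_r}\mathcal I_{\rm tot}\ge K/r^2$.*

**Proof.** Clip $\hat\theta$ to the cube. Then $\mathbb E\|\hat\theta-\theta\|_2^2\le2r\cdot Kr/50+0.01\cdot4Kr^2=Kr^2/12.5$. Since $12.5-\pi^2>1$, the claim follows. ∎

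### C.2 The Term $k/(\epsilon\alpha^2M)$

Let $K=\lfloor k/2\rfloor\ge k/3$. Fix $K$ disjoint pairs $a_j^\pm$ of non-sensitive values and a sensitive value $\star$. For $\theta\in[-1,1]^K$ and $0\le\zeta\le\beta$, define
$$p_{\theta,\zeta}(a_j^\pm)=\frac{(1-\zeta)(1\pm\theta_j)}{2K},\qquad p_{\theta,\zeta}(\star)=\zeta .$$
For known $\zeta$, put $\hat\theta_j=K(\hat p(a_j^+)-\hat p(a_j^-))/(1-\zeta)$. If $\|\hat p-p_{\theta,\zeta}\|_1\le\alpha$, then $\|\hat\theta-\theta\|_1\le2K\alpha$. Lemma 3 with $r=100\alpha\le1/2$ gives, for every $\zeta\le\beta$,
$$\mathbb E_{\pi_r}\mathcal I_{\rm tot}\gtrsim k/\alpha^2.\tag{8}$$
The score is $S_j=h_{a_j^+}/(1+\theta_j)-h_{a_j^-}/(1-\theta_j)$.

The next lemma says that an informative output becomes much more likely under a small tilt of $p$.

**Lemma 4.** *Let $p=p_{\theta,\zeta}$ with $\|\theta\|_\infty\le1/2$, let $J\subseteq\{1,\dots,K\}$, and let $f\ge0$ be a function on $\mathcal X^m$ with $\mathbb E_pf>0$. Put $z_j=|\mathbb E_p[S_jf]|/(w\,\mathbb E_pf)$. There is a distribution $p_f$, at most $(1+\frac1{2w})p$ on the pairs in $J$ and at most $p$ elsewhere, such that*
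$$\mathbb E_{p_f}f\ge\mathbb E_pf\cdot\exp\Big(\frac1{16}\sum_{j\in J}\min\{z_j,z_j^2\}\Big).\tag{9}$$
*Consequently,*
$$\sum_{j\in J}\frac{(\mathbb E_p[S_jf])^2}{\mathbb E_pf}\le512\,w^2\,\big(\mathbb E_{p_f}f-\mathbb E_pf\big).\tag{10}$$

**Proof.** For $j\in J$, let $t_j$ have the sign of $\mathbb E_p[S_jf]$ and absolute value $\min\{z_j,1\}/(8w)$. Define $u(a_j^\pm)=\pm t_j/(1\pm\theta_j)$ for $j\in J$, and $u=0$ elsewhere. Then $|u|\le1/(4w)$, $\mathbb E_pu=0$ and $\mathbb E_pu^2\le\frac4k\sum_jt_j^2$. So $Z=\mathbb E_pe^u$ satisfies
$$1\le Z^m\le\exp\Big(4\lambda\sum_jt_j^2\Big).\tag{11}$$
The distribution $p_f=pe^u/Z$ has the required upper bounds, because $e^{1/(4w)}\le1+\frac1{2w}$.

Jensen's inequality, under the probability measure proportional to $f\cdot p^m$, gives
$$\frac{\mathbb E_{p_f}f}{\mathbb E_pf}=Z^{-m}\,\frac{\mathbb E_p[e^{\sum_jt_jS_j}f]}{\mathbb E_pf}\ge\exp\sum_{j\in J}\big(|t_j|wz_j-4\lambda t_j^2\big).$$
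Since $\lambda\le w^2$, the $j$-th summand is at least $\phi_j=\min\{z_j,z_j^2\}/16$. This proves (9). Then (10) follows from
$$e^{\sum_j\phi_j}-1\ge\sum_j\big(\phi_j+\phi_j^2/2\big)\ge\sum_jz_j^2/512.\qquad∎$$

**Lemma 5.** *Let $\epsilon\le1$ and $\|\theta\|_\infty\le1/2$. At $p_{\theta,\beta}$, every $\epsilon$-OSLDP mechanism has $\mathcal I(Q)\lesssim\epsilon M$.*

**Proof.** Since $\star^m\preceq x$ for all $x$, the functions $R_y=Q_y-e^{-\epsilon}Q(y|\star^m)$ are non-negative, and they sum to $1-e^{-\epsilon}$. As $\mathbb ES=0$, we have $\mathbb E[SQ_y]=\mathbb E[SR_y]$. The Cauchy–Schwarz inequality now gives, for every $\zeta$ and $\epsilon$,
$$\mathcal I(Q)\le\sum_y\mathbb E\big[\|S\|_2^2R_y\big]\le2(1-e^{-\epsilon})\,m.\tag{12}$$
If $2\beta wK<1$, then $w/\beta>2w^2K\ge2m/3$. So $M\asymp m$, and we are done.

Otherwise, divide the pairs into at most $1+1/(\beta w)$ groups $J$, each of size at most $2\beta wK$. For a group $J$, obtain $\bar p$ from $p=p_{\theta,\beta}$ by multiplying the pairs in $J$ by $1+\frac1{2w}$ and taking the added mass from $\star$. This is possible because the added mass is at most $|J|/(2wK)\le\beta$.

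Apply Lemma 4 to $f=Q_y$. The tilt $p_f$ depends on $y$, but it always satisfies $p_f\preceq\bar p$. By (6) and (10),
$$\sum_y\sum_{j\in J}\frac{(\mathbb E_p[S_jQ_y])^2}{\mathbb E_pQ_y}\le512w^2\Big(e^\epsilon\sum_y\mathbb E_{\bar p}Q_y-1\Big)=512w^2(e^\epsilon-1).$$
Summing over the groups gives $\mathcal I(Q)\lesssim\epsilon(w^2+w/\beta)\lesssim\epsilon(\lambda+w/\beta)$. Together with (12), this proves the lemma. ∎

By (7), (8) and Lemma 5, we have $n\gtrsim k/(\epsilon\alpha^2M)$.

### C.3 The Other Terms of $N_1$

This subsection holds for every $\epsilon>0$.

**The term $1/\epsilon$.** Consider the point masses on two non-sensitive values. When all data equal $\star$, the estimate is farther than $\alpha$ from one of these two distributions with probability at least $1/2$. By (6), the protocol fails on that distribution with probability at least $e^{-n\epsilon}/2$. Hence $n\epsilon\ge\ln50$.

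**The logarithmic term.** Let $\hat\theta(\tau)$ be the estimator of Appendix C.2 for $\zeta=\beta$. Define $\Phi_\tau:[-1,1]^K\to[-1,1]^K$ by
$$\Phi_\tau(\theta)_j=(1-\beta)\theta_j+\beta\,\mathrm{clip}_{[-1,1]}\Big(\frac{\theta_j-\hat\theta_j(\tau)}{4\alpha}\Big).$$
Each coordinate map is strictly increasing and piecewise linear. Moreover, $p_{\theta,\beta}\preceq p_{\Phi_\tau(\theta),0}$.

On the set $E_\tau=\{\theta\in[-1,1]^K:\|\theta-\hat\theta(\tau)\|_1\le2K\alpha\}$, at least $K/2$ coordinates are not clipped. So the Jacobian there is at least
$$\Delta=(1-\beta)^K\Big(1+\frac\beta{4\alpha}\Big)^{K/2}.$$
By accuracy, (6) and a change of variables,
$$0.99\cdot2^K\le\sum_\tau\int_{E_\tau}{\Pr}_{\theta,\beta}(\tau)\,d\theta\le\frac{e^{n\epsilon}}\Delta\sum_\tau\int_{[-1,1]^K}{\Pr}_{\theta',0}(\tau)\,d\theta'=\frac{e^{n\epsilon}2^K}\Delta .$$

For $\alpha\le1/500$ and $\beta\le1/2$, concavity in $\beta$ gives $\ln(1+\frac\beta{4\alpha})\ge8\beta\ge-4\ln(1-\beta)$. Hence
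$$n\epsilon\ge\frac K4\ln\Big(1+\frac\beta{4\alpha}\Big)+\ln0.99 .$$
Together with $n\epsilon\ge\ln50$ and Appendix C.2, this proves $n\gtrsim N_1$.

### C.4 The Term $N_2$

Let $s\ge2$, $L=\lfloor s/2\rfloor$ and $\nu=\beta m$. For $\theta\in[-1,1]^L$, give mass $\beta(1\pm\theta_j)/(2L)$ to the $j$-th of $L$ disjoint pairs of sensitive values, and mass $1-\beta$ to one non-sensitive value $a_0$. An $\alpha$-accurate protocol yields $\hat\theta$ with $\|\hat\theta-\theta\|_1\le L\alpha/\beta$ with probability $0.99$.

Let $T$ be the set of a user's sensitive positions. Its law does not depend on $\theta$. Two inputs of this family with the same $T$ satisfy both $x\preceq x'$ and $x'\preceq x$.

**The first term.** Let $\|\theta\|_\infty\le1/2$, and let $v$ be a unit vector. Given $T$, the variable $\langle v,S\rangle$ has mean $0$ and variance at most $2|T|/L$, while $Q_y$ varies by a factor of at most $e^\epsilon$. Subtracting the conditional minimum of $Q_y$, we obtain
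$$\|\mathbb E[SQ_y]\|_2\le(e^\epsilon-1)\sqrt{2/L}\;\mathbb E\big[Q_y\sqrt B\big].$$
By the Cauchy–Schwarz inequality, $\sum_y(\mathbb E[Q_y\sqrt B])^2/\mathbb EQ_y\le\mathbb EB=\nu$.

If $\nu\le1/2$, this sum is even $O(\nu^2)$. Indeed, $X\preceq a_0^m$ gives $\mathbb E[Q_y\sqrt B]\le e^\epsilon\nu\,Q(y|a_0^m)$, and $\mathbb EQ_y\ge Q(y|a_0^m)/2$.

Thus $\mathcal I(Q)\lesssim\epsilon^2\nu^2/((1+\nu)L)$. By (7) and Lemma 3 with $r=50\alpha/\beta\le1/2$,
$$n\gtrsim\frac{s^2(1+\nu)}{\epsilon^2\alpha^2m^2}.$$

**The second term.** Let $P_\theta$ be the law of $\tau$ given the sets $T$ of all users. Let $P_\theta^{(i)}$ be the same law when the $i$-th user alone has parameter $0$. By (2), $P_\theta/P_0=\prod_iP_\theta/P_\theta^{(i)}$, and each factor lies in $[e^{-\epsilon},e^\epsilon]$. Hence
$$\mathrm{KL}(P_\theta\|P_0)=\sum_i\mathrm{KL}(P_\theta\|P_\theta^{(i)})\le n\epsilon(e^\epsilon-1)\le2n\epsilon^2 .$$

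Let $\theta$ be uniform on $[-1,1]^L$. The event $\|\hat\theta-\theta\|_1\le L\alpha/\beta$ has probability at least $0.99$. If $\tau$ is instead drawn from $P_0$, then $\hat\theta$ is independent of $\theta$, and the event has probability at most $(L\alpha/\beta)^L/L!\le(e\alpha/\beta)^L$. The data processing inequality gives
$$2n\epsilon^2\ge0.99\,L\ln\frac\beta{e\alpha}-\ln2 .$$
For $\alpha\le c\beta$, the right-hand side is $\gtrsim s\ln(1+\beta/\alpha)$. This completes the proof of Theorem 1. ∎

### C.5 Proof of Theorem 4

**Lower bound.** If $\beta w\le1$, then $M\le2M_0$ and Theorem 1 applies. Otherwise $w=\sqrt\lambda$. Let $L=\lfloor2\beta w\rfloor\ge\beta w$, and for $0\le\ell\le L$ put
$$\zeta_\ell=1-\Big(1+\frac1{2w}\Big)^{-\ell}\le\beta .$$
Fix $\theta$ with $\|\theta\|_\infty\le1/2$. Write $\mathbb E_\ell$ and $\mathcal I_\ell$ for expectation and information at $p_{\theta,\zeta_\ell}$. When Lemma 4 is applied at level $\ell\ge1$ with all pairs in $J$, the tilt satisfies $p_f\preceq p_{\theta,\zeta_{\ell-1}}$.

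Let $Q$ provide $\epsilon$-OSLDP. Decompose $Q_y=g_y+r_y$, where $g_y(x)=\min_{x'\succeq x}Q_y(x')$. Then $g_y$ is non-decreasing for $\preceq$, and $0\le r_y\le\epsilon Q_y$. In particular, $\Gamma_\ell=\sum_y\mathbb E_\ell g_y$ lies in $[1-\epsilon,1]$.

For $f=g_y$, monotonicity gives $\mathbb E_{p_f}g_y\le\mathbb E_{\ell-1}g_y$ and $\mathbb E_\ell g_y\le\mathbb E_{\ell-1}g_y$. By (10),
$$\sum_y\frac{\|\mathbb E_\ell[Sg_y]\|_2^2}{\mathbb E_\ell Q_y}\le512w^2(\Gamma_{\ell-1}-\Gamma_\ell).$$
For $f=r_y$, we have $\mathbb E_\ell r_y\le\epsilon\,\mathbb E_\ell Q_y$, and (6) gives $\mathbb E_{p_f}r_y\le\epsilon e^\epsilon\,\mathbb E_{\ell-1}Q_y$. By (10),
$$\sum_y\frac{\|\mathbb E_\ell[Sr_y]\|_2^2}{\mathbb E_\ell Q_y}\le512w^2\epsilon^2e^\epsilon .$$
The first bound telescopes over $\ell$, so
$$\frac1L\sum_{\ell=1}^L\mathcal I_\ell(Q)\lesssim w^2\Big(\frac\epsilon L+\epsilon^2\Big)\le\epsilon\Big(\frac w\beta+\epsilon\lambda\Big).$$

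In a non-interactive protocol, the users' mechanisms do not depend on $\ell$, and their informations add up given the seed. We may thus sum this bound over the users and average it over the seed and over $\theta\sim\pi_r$. For some level $\ell$, this and (12) give
$$\mathbb E_{\pi_r}\mathcal I_{\rm tot}\lesssim n\epsilon\min\{m,\ w/\beta+\epsilon\lambda\}\le n\epsilon(M_0+\epsilon\lambda).$$
Now apply (8) with $\zeta=\zeta_\ell$.

**Upper bound.** For $\alpha\le1/w$, Proposition 4 needs $O(k/(\epsilon\alpha^2M_0))$ users.

By [3], for $\epsilon<1$, an alphabet of size $d$ and $n\ge Cd\ln(2m)/\epsilon^2$, a non-interactive user-level $\epsilon$-LDP protocol has expected $l_1$ loss $O(d/\sqrt{mn\epsilon^2})$. We use it with $d=k+1$ and budget $\epsilon/2$. In our range of $\alpha$, it needs $O(k/(\epsilon^2\alpha^2\lambda))$ users. The smaller of the two bounds is the claimed one. ∎

## Appendix D. The Low Privacy Regime

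We prove Theorem 3.

**Lower bound.** The term $k/(\alpha^2m)$ follows from (8) and (12). The terms $1$ and $(k/\epsilon)\ln(1+\beta/\alpha)$ follow from Appendix C.3. For the remaining term we may assume $2\beta wK\ge1$, since otherwise $M\asymp m$.

Use the groups $J$ from Lemma 5, and regard $z_j$, computed for $f=Q_y$, as a function of the random output $y$. Summing (9) over $y$, and using (6) and Jensen's inequality, gives
$$\sum_{j\in J}\mathbb E\min\{z_j,z_j^2\}\le16\epsilon .$$
By Jensen's inequality and (11), $\mathbb Ee^{z_j/8}\le\mathbb Ee^{|S_j|/(8w)}\le2e^{1/16}$. Hence $\mathbb E\big[z_j^2\,\mathbf 1[z_j>16\ln k]\big]\lesssim1/k$. Therefore
$$\mathcal I(Q)=w^2\sum_j\mathbb Ez_j^2\lesssim\epsilon\,(\lambda+w/\beta)\ln k .$$
Since $1/(\epsilon M)\le1/m+1/(\epsilon(\lambda+w/\beta))$, (7) and (8) finish the lower bound.

**Upper bound.** Let $B_0=2\beta m+\ln(1000n)$ and $b=2\max\{1,B_0/\epsilon\}$. Modify the uGEO so that it releases $h(x)-G$ with probability $\frac13\gamma^{\max\{0,B(x)-B_0\}}$.

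Among inputs with $h(x)\ge y$, the probability of $y$ is proportional to $\gamma^{-\min\{B(x),B_0\}}$, which lies in $[1,e^\epsilon]$. The probability of $\bot$ lies in $[2/3,1]$. So the mechanism provides $\epsilon$-ULDP.

Since $\mathbb Ee^B\le e^{2\beta m}$, all $n$ users have $B\le B_0$ except with probability $0.001$. At this cost, we may analyze the mechanism as if its release probability were always $1/3$. Lemma 1 then applies with $\mu=mp(a)$ and $b\lesssim\beta m/\epsilon+\ln2n$. It needs
$$O\Big(1+\frac{k\ln2n}{\alpha^2m}+\frac{k\beta}{\epsilon\alpha^2w}+\frac{k\beta}{\epsilon\alpha}\Big)$$
users. In cases (a) and (b) of Appendix B.3, this is $O(N_3\ln2n)$.

In case (c), the rough estimate takes $O(\ln2n+k/\epsilon)$ users. For the queries, divide $\mathcal X_N$ into $O(k/\epsilon)$ groups of at most $\lfloor\epsilon\rfloor$ values. Each user gives one Mangat response, with budget $1$, for every value in one group. This provides $\epsilon$-ULDP by Proposition 1. The analysis in Appendix B.3 treats each value separately, so it is unchanged, and the queries take $O(N_3)$ users.

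Thus any $n\ge CN_3\ln2n$ suffices, and this holds for some $n=O(N_3\ln(2N_3))$. ∎
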